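\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{\LARGE \bf An $n^{2/3}$ Delay Law for Acyclic Networks of Widely Spaced Unmanaged Intersections in Light FIFO Traffic with Zero Same-Lane Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trip through a city passes many intersections, and each of them reshapes the traffic that reaches the next. Liu and Kochenderfer analyzed the delay at one unmanaged two-lane intersection with Poisson arrivals. This paper carries their first-in-first-out model with zero same-lane gap to networks of any size. The networks are acyclic, consist of one-way streets without turns, and are taken in the limit of long blocks of generic lengths. The demand on each street is below a small absolute constant. We prove that the intersections gather vehicles into platoons, which makes the delay sublinear. If the demands are equal and no street has more than $n$ intersections, the average delay is $O(\Delta_d n^{2/3})$, where $\Delta_d$ is the gap between conflicting vehicles. On the $n\times n$ grid it is asymptotic to $\frac94(2\pi)^{-1/3}\Delta_d n^{2/3}$, which does not depend on the demand. We also give an explicit recursion for the delay of every street. Its relative error tends to zero with the demands, uniformly over all such networks.
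\end{abstract}

\section{Introduction}

Autonomous vehicles can resolve conflicts at an intersection without signals or stop signs \cite{van}. To judge such a design, one needs the delay of a whole trip through a network of these intersections.

Analytical results mostly concern one intersection. Liu and Kochenderfer introduced an event-driven model \cite{model} and used it to study the first-in-first-out (FIFO) and flexible order policies at a two-lane intersection \cite{source}. Their delay formulas assume Poisson arrivals and a zero gap between vehicles of the same lane. They name multiple intersections as future work. Polling models give delay estimates for other policies, again at one intersection \cite{mk,tb}. Adding up single-intersection delays along a trip with $n$ intersections predicts a total proportional to $n$.

The traffic that leaves an intersection is not Poisson, however. Decomposition methods account for this by passing a description of each flow from node to node, in general queueing networks \cite{whitt} and in networks of fixed-cycle signals \cite{bvl}. Simulations and mean-field equations show that crossing flows can organize themselves so as to conflict less \cite{bml,cah,hbk,gersh}. The rigorous result of Angel, Holroyd and Martin \cite{ahm} for such a model concerns jamming at high density. We know of no earlier proof of a growth law for delay in a two-dimensional network of unmanaged intersections.

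This paper proves such a law. The following heuristic explains the exponent. Vehicles that wait together leave as one platoon, and a platoon obstructs the cross street only once. If platoons arrive at rate $\rho$, a vehicle meets about $V=n\rho$ conflicts in $n$ intersections. These conflicts move the platoons like coalescing random walks, so $\rho\approx V^{-1/2}$. Hence $V\approx n^{2/3}$.

The inverse square root law is classical for independent coalescing particles \cite{arratia,dba}. Aldous found coalescing Brownian motion in a spatial queue \cite{aldous}, and Newell studied platoons caused by differences in speed \cite{newell}. Two difficulties arise in the present setting. Delay propagates from one platoon to the next, so platoons do not move independently. Also, the noise on each street is produced by the other streets, and coalescence could stop if those became periodic. The proof must show that the network keeps its own traffic irregular.

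The main results assume the FIFO policy with zero same-lane gap, an acyclic network of one-way streets without turns, and Poisson demands below a small absolute constant. They concern the limit of widely spaced intersections, which is taken before the network grows. Under these assumptions, the paper makes three contributions.
\begin{enumerate}
\item An explicit recursion gives the average delay of every street. Its relative error vanishes with the demands, uniformly in the size and topology of the network (Theorem~\ref{thm: formula}).
\item With equal demands and at most $n$ intersections per street, the average delay is $O(n^{2/3})$ in every network (Theorem~\ref{thm: bound}).
\item The $n\times n$ grid attains this order. We find the exact constant and the profile of delay across streets. Neither depends on the demands, provided these stay bounded away from zero (Theorem~\ref{thm: grid}).
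\end{enumerate}

Section~\ref{sec: model} sets up the model. Section~\ref{sec: street} follows one street through given cross traffic. Section~\ref{sec: analysis} connects the streets and proves the three theorems. Section~\ref{sec: conclusion} lists what remains open.

\section{Traffic Model\label{sec: model}}

This section recalls the rule at one intersection, builds a network from it, and takes the limit of wide spacing. Vehicles from conflicting lanes keep a temporal gap $\Delta_d$, and vehicles from the same lane keep a gap $\Delta_s=0$. Time is measured in units of $\Delta_d$. Thus a demand $\lambda$ stands for $\lambda\Delta_d$, and a delay $\bar d$ stands for $\bar d/\Delta_d$.

\subsection{Microscopic Interactions}

Index the vehicles of two conflicting lanes by $k\in\mathbb Z$ in the order of their desired passing times $t_k^o$. Ties preserve the order within a lane and are broken between lanes by a fixed rule. If $s_k$ is the lane of vehicle $k$, the FIFO policy of \cite{source} gives the actual passing times
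\begin{equation}
\bar t_k=\max\{t_k^o,\ \bar t_{k-1}+\ind\{s_k\neq s_{k-1}\}\}.\label{eq: fifo}
\end{equation}
The steady state is the smallest solution, as in \cite{loynes}. A \emph{platoon} is a maximal set of vehicles of one lane with the same time. Platoons can merge, but they never split.

We now view \eqref{eq: fifo} from one lane. Let $x_k$ and $x_k'$ be the desired and actual times of its $k$th vehicle. Let $b(t)$ be the desired time of the last cross vehicle that precedes an arrival at $t$, and put
\begin{equation*}
\phi(t)=\max\{t,b(t)+1\},\qquad f(t)=\phi(t)-t.
\end{equation*}
The map $\phi$ is nondecreasing, and $0\le f\le1$. Let $c_k=1$ if a cross vehicle arrives between vehicles $k$ and $k+1$, and $c_k=0$ otherwise. There are $2c_k$ changes of lane between these two vehicles. Hence
\begin{equation}
x_{k+1}'=\max\{\phi(x_{k+1}),\,x_k'+2c_k\},\qquad
x_k'=\max_{l\le k}\Big\{\phi(x_l)+2\sum_{j=l}^{k-1}c_j\Big\}.\label{eq: lane}
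\end{equation}

\subsection{Traffic Model for Networks}

A network consists of finitely many one-way, single-lane streets. Each intersection is shared by two streets, and each street has at least one intersection. Vehicles do not turn, and queues occupy no space. Each link between consecutive intersections has a constant travel time. The links form no directed cycle. The streets are fed by independent Poisson processes on $\mathbb R$, whose rates are the \emph{demands}. All demands lie in $(0,1/2)$.

Fix a street. Let $x_k(i)$ be the time at which its $k$th vehicle passes its $i$th intersection, minus the free travel time, and let $x_k(0)$ be the entry time. By \eqref{eq: lane}, the quantity $\max_{l\le k}\{x_l+2(k-l)\}$ grows by at most one at each intersection. Whatever the cross traffic is, we therefore have
\begin{equation}
0\le x_k(i)-x_k(0)\le i+w_k,\qquad w_k:=\max_{l\le k}\{x_l(0)+2(k-l)\}-x_k(0).\label{eq: crude}
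\end{equation}
Here $w_k$ is the waiting time in a stable M/D/1 queue. It follows that the maxima in \eqref{eq: lane} are attained and that all delays are integrable. The \emph{average delay} $\bar d$ of the street is the expected delay of a typical vehicle, summed over the intersections of the street.

\subsection{Widely Spaced Intersections}

Start at the last intersection of a street and trace both incoming flows backward, making a new copy of an intersection each time it is reached. This unfolds the network into a finite binary tree. Its leaves correspond to the directed paths from an entrance to the root. The \emph{decoupled model} feeds these leaves with independent Poisson processes of the original rates. In it, the cross flows met by a street are independent of each other and of the input of that street.

Call the travel times \emph{generic} if distinct directed paths between the same two intersections have distinct travel times. This excludes only finitely many hyperplanes.

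\begin{prop}[Limit of Wide Spacing]\label{prop: spacing}
Multiply generic travel times by $L$. As $L\to\infty$, the average delay of each street converges to its value in the decoupled model.
\end{prop}

\begin{proof}
At each node of the tree, add to all times the remaining free travel time to the root. The true network then becomes the tree with zero travel times, where each leaf receives the input of its street shifted by the travel time of its path. Two leaves of the same street have shifts whose difference is a fixed nonzero multiple of $L$. Hence, for every $T$, the leaf inputs restricted to $[-T,T]$ are independent once $L$ is large.

Let $Y$ be the total delay of those vehicles of the given street that enter in $[0,1]$. Then $\E Y=\lambda\bar d$, where $\lambda$ is its demand. By \eqref{eq: crude}, $Y$ is uniformly integrable in $L$.

Let $J$ be the number of intersections. Call an integer $t\le0$ clear for a leaf if $x_k(0)+w_k<t-J-1$ for all vehicles entering that leaf before $t$. This event has positive probability. If $t$ is clear for all leaves, then by \eqref{eq: crude} vehicles entering before $t$ have no effect on those entering later.

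For independent leaves, ergodicity gives such a time almost surely. For large $T$, the following therefore holds with probability close to one: some time in $[-T,0]$ is clear for all leaves, and the vehicles counted in $Y$ have $x_k(0)+w_k+J<T$. This event is a finite Boolean combination of events of single leaves. Each of those can be approximated by an event that depends on a bounded time window. Its probability in the true network thus converges to its probability in the decoupled model.

On this event, $Y$ equals the value computed from the inputs in $[-T,T]$ alone. That value has the same law in both models for large $L$. So $Y$ converges in distribution, and its mean converges by uniform integrability.
\end{proof}

If no two intersections are joined by more than one path, the decoupled model is exact for all travel times. From now on, all quantities refer to the decoupled model.

\section{Steady State Delay along One Street\label{sec: street}}

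This section studies a street with demand $\lambda$ and $n$ intersections. The arrival times of the cross platoons form independent stationary point processes $B_1,\dots,B_n$ with rates $\nu_1,\dots,\nu_n$. The platoons that leave the street form a stationary point process $A$ with rate $\rho$.

\subsection{Exposure and Irregularity}

For a stationary point process $B$, let $\P^0$ be its law seen from a typical point. Define
\begin{equation*}
\theta(B)=\sup_{h\in\mathbb R}\P^0\big(B\setminus\{0\}\text{ meets }[h,h+4]\big).
\end{equation*}
A small value of $\theta$ rules out both clustering and periodicity. Throughout this section we assume
\begin{equation}
\lambda\le\tfrac1{40},\qquad \nu_i\le1,\qquad \theta_i:=\theta(B_i)\le\tfrac1{10}\qquad(1\le i\le n).\label{eq: assume}
\end{equation}
Section~\ref{sec: analysis} shows that \eqref{eq: assume} holds automatically in light traffic. Put
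\begin{equation*}
V_i=\sum_{j\le i}\nu_j,\qquad H_i=\frac1\lambda+\sqrt{V_i},\qquad V=V_n,\qquad H=H_n,\qquad \bar\theta=\frac1V\sum_{i\le n}\nu_i\theta_i,
\end{equation*}
with $\bar\theta=0$ if $n=0$. We call $V$ the \emph{exposure} of the street.

The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants. Limits are taken along arbitrary sequences of streets satisfying \eqref{eq: assume}, in which $\lambda$, $n$ and the $B_i$ may all vary. The estimates are therefore uniform, and their proofs may pass to subsequences. Every statement also applies to an initial segment of the street.

We condition on vehicle $0$ entering at time $0$. The gaps
\begin{equation*}
g_k(i)=x_{k+1}(i)-x_k(i)
\end{equation*}
start as independent exponential variables with mean $1/\lambda$. The joint law of all gaps and delays is invariant under shifts of $k$. Write $g(i)=g_0(i)$ and $p_i=\P(g(i)>0)$. Each positive gap ends one platoon, so $\rho=\lambda p_n$.

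Let $\F_i$ be generated by the entry times and $B_1,\dots,B_i$. Let $\phi_i$ and $f_i$ be the maps associated with $B_i$. Since $B_i$ is stationary and independent of $\F_{i-1}$,
\begin{equation*}
M_k(i)=\sum_{j\le i}\big[f_j(x_k(j-1))-\E f_j(0)\big]
\end{equation*}
is a martingale for each $k$.

\begin{lemma}[Effect of One Cross Flow]\label{lem: moments}
Let $\gamma_i(h)=\E(f_i(h)-f_i(0))^2$. Then
\begin{equation*}
(1-\theta_i)\frac{\nu_i}{2}\le\E f_i(0)\le\frac{\nu_i}2,\qquad \E f_i(0)^2\le\frac{\nu_i}3,\qquad \gamma_i(h)\le\frac{2\nu_i}3.
\end{equation*}
For $h\ge1$, we also have $\gamma_i(h)\ge\frac23\nu_i(1-\frac52\theta_i)\ge\nu_i/2$.
\end{lemma}

\begin{proof}
Let $G$ be the distance from a typical point of $B_i$ to the next. For $q=1,2$,
\begin{equation*}
\E f_i(0)^q=\nu_i\,\E^0\int_0^{\min\{1,G\}}(1-u)^q\,du.
\end{equation*}
Since $\P^0(G<1)\le\theta_i$, this lies between $(1-\theta_i)\nu_i/(q+1)$ and $\nu_i/(q+1)$. If $h\ge1$ and $f_i(0)f_i(h)>0$, then there is a point $b\in(-1,0)$ with $f_i(0)=1+b$, and another point in $b+(h-1,h+1)$. Hence $\E f_i(0)f_i(h)\le\theta_i\nu_i/2$. Now use $\gamma_i(h)=2\E f_i(0)^2-2\E f_i(0)f_i(h)$.
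\end{proof}

\subsection{Dynamics of the Gaps}

Consider one intersection, and omit its index. A prime marks a value after the intersection. Define
\begin{equation*}
\eta_k=x_k'-\phi(x_k)\ge0,\qquad \xi_k=f(x_{k+1})-f(x_k).
\end{equation*}
The \emph{excess} $\eta_k$ is the delay passed on by the vehicles ahead. The variable $\xi_k$ is the increment of $M_{k+1}-M_k$. It satisfies $|\xi_k|\le1$ and $g_k+\xi_k\ge0$. By \eqref{eq: lane},
\begin{equation*}
g_k'=\max\{g_k+\xi_k-\eta_k,\,2c_k\}\ \le\ \widehat g_k:=\max\{g_k+\xi_k,\,2c_k\}.
\end{equation*}
The upper bound does not involve any other gap. With $r_k=\widehat g_k-g_k-\xi_k\in[0,2]$ and $\ell_k=\widehat g_k-g_k'\ge0$, we obtain
\begin{equation}
g_k'=g_k+\xi_k+r_k-\ell_k,\qquad \eta_{k+1}=\eta_k+r_k-\ell_k.\label{eq: gap}
\end{equation}
A zero gap stays zero. If $r_k>0$, then $c_k=1$ and $0<g_k<3$. Therefore
\begin{equation}
\P(r_k(i)>0\mid\F_{i-1})\le3\nu_i\ind\{0<g_k(i-1)<3\}.\label{eq: push}
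\end{equation}
Finally, if $g_k'>2$, then the term $2c_k$ is inactive in both maxima, so
\begin{equation}
g_k'>2\quad\Longrightarrow\quad \eta_{k+1}=0\ \text{ and }\ \eta_k=\ell_k.\label{eq: open}
\end{equation}

The next lemma shows that a gap is a martingale up to an error whose mean total size is bounded, however long the street is.

\begin{lemma}[Bounded Interaction]\label{lem: interaction}
For $0\le m\le n$,
\begin{align}
\E\Big[\sum_{i>m}\big(\nu_i\ind\{0<g(i-1)<3\}+r_0(i)\big)\,\Big|\,\F_m\Big]&\le C\,\ind\{g(m)>0\},\label{eq: local}\\
\E\sum_{i>m}\big(r_0(i)+\ell_0(i)\big)&\le Cp_m.\label{eq: total}
\end{align}
Moreover, $\E g(i)=1/\lambda$ for all $i$.
\end{lemma}

\begin{proof}
Let $\chi(0)=21$ and $\chi(g)=21^{-2g}$ for $g>0$. This function is decreasing, so $\chi(g')\ge\chi(\widehat g)$. If $g\ge3$, then $\widehat g=g+\xi\ge2$, and Jensen's inequality shows that the drift of $\chi$ is nonnegative.

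Suppose $0<g<3$, and place the leading vehicle at time $0$. With probability at least $(1-\theta_i)\nu_i/2\ge\nu_i/4$, there is a cross platoon at some $b\in(-1/2,0)$ and none in $(b,b+4]$. Then $\widehat g=(g-b-1)_+$, so $\chi(\widehat g)\ge21\chi(g)$. On the other hand, $\widehat g\neq g$ requires a cross platoon in $(-1,3)$. This has probability at most $4\nu_i$ and lowers $\chi$ by at most $\chi(g)$. The drift is thus at least $(5-4)\nu_i\chi(g)\ge21^{-6}\nu_i$.

Since $\chi$ is bounded, summing the drifts and using \eqref{eq: push} proves \eqref{eq: local}. The excesses are integrable, and $\E\eta_1(i)=\E\eta_0(i)$ by shift invariance. So \eqref{eq: gap} gives $\E\ell_0(i)=\E r_0(i)$. The remaining claims follow.
\end{proof}

\begin{lemma}[Order of the Platoon Rate]\label{lem: order}
For $m<n$,
\begin{equation}
\P(g(n)>0\mid\F_m)\le\frac{C(1+g(m))}{\sqrt{V_n-V_m}}.\label{eq: survive}
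\end{equation}
Furthermore,
\begin{equation}
\rho\asymp\frac1H,\qquad \lambda\sum_{i\le n}\nu_ip_{i-1}\le C\sqrt V,\qquad \lambda\,\E g(n)^2\le CH.\label{eq: order}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\F_m$ and put $a=\sqrt{V_n-V_m}$. We may assume $a\ge1$ and $0<g(m)<a$. Let $\tau$ be the first index $i\ge m$ with $g(i)\notin(0,a)$, or $n$ if there is none. By \eqref{eq: gap} and \eqref{eq: local}, $\E g(\tau)\le g(m)+C$. Hence $\P(g(\tau)\ge a)\le(g(m)+C)/a$.

The function $Q(g)=g(2a+4-g)$ is nonnegative and increasing on $[0,a+2]$. For $m<i\le\tau$,
\begin{equation*}
\E[Q(g(i))\mid\F_{i-1}]\le Q(g(i-1))-\gamma_i(g(i-1))+(2a+4)\E[r_0(i)\mid\F_{i-1}].
\end{equation*}
For $g>0$, Lemma~\ref{lem: moments} gives $\nu_i\le2\gamma_i(g)+\nu_i\ind\{g<3\}$. Summing up to $\tau$ and using \eqref{eq: local}, we get $\E[V_\tau-V_m]\le Ca(1+g(m))$. Thus $\P(\tau=n)\le C(1+g(m))/a$. If $g(n)>0$, then $g(\tau)\ge a$ or $\tau=n$. This proves \eqref{eq: survive}.

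Taking $m=0$ and using $p_i\le1$ gives $\lambda p_i\le C/H_i$. Since $H_{i-1}\ge\sqrt{V_i}$ and $\sum_i\nu_i/\sqrt{V_i}\le2\sqrt V$, the second bound in \eqref{eq: order} follows. Next, $g'^2\le(g+\xi)^2+4\,\ind\{r>0\}$, so
\begin{equation*}
\E g(n)^2\le2\lambda^{-2}+C\sum_i\nu_ip_{i-1}\le CH/\lambda.
\end{equation*}
The Cauchy--Schwarz inequality now gives $p_n\ge(\E g(n))^2/\E g(n)^2\ge1/(C\lambda H)$.
\end{proof}

\subsection{Irregularity of the Outgoing Flow}

The outgoing flow $A$ becomes cross traffic for other streets, so we need to bound $\theta(A)$. The tool is an anti-concentration estimate of the kind proved by Armstrong and Zeitouni \cite{az}. Because our variances $\nu_i$ may be arbitrarily small, we give a direct proof by the test function method that they also use.

\begin{lemma}[Anti-Concentration]\label{lem: anti}
Let $k\neq l$, $m<n$ and $s\ge1$, and let $y$ be $\F_m$-measurable. Put $S=M_l-M_k$. Let $\mathcal E$ be the event that $|x_l(i)-x_k(i)|\ge1$ for all $m\le i<n$. Then
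\begin{equation*}
\P(\mathcal E,\ |S(n)-y|\le s\mid\F_m)\le C\Big(\frac{s^2}{V_n-V_m}\Big)^{1/16}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F(t,x)=t^{15/16}/(4t+x^2)$ and $z=x^2/(4t+x^2)$. For $v\in[1/2,1]$,
\begin{equation*}
F_t=\frac Ft\Big(z-\frac1{16}\Big),\qquad
\frac v2F_{xx}=\frac Ft\,v(1-z)\Big(z-\frac14\Big)\le\frac Ft\Big(z-\frac3{32}\Big).
\end{equation*}
Thus $\frac v2F_{xx}-F_t\le-F/(32t)$. For $t\ge2$, the derivatives $F_{xxx}$, $F_{tx}$ and $F_{tt}$ are $O(t^{-3/2}F(t,x))$ at all points within one unit of $(t,x)$ in each coordinate.

While the two vehicles are at least one unit apart, the increment $\zeta$ of $S$ has $|\zeta|\le1$ and conditional variance in $[\nu_i/2,\nu_i]$. Taylor's formula gives
\begin{equation*}
\E[F(t-\nu_i,x+\zeta)\mid\F_{i-1}]\le F(t,x)\Big(1-\frac{\nu_i}{32t}+\frac{C\nu_i}{t^{3/2}}\Big).
\end{equation*}
The last factor is at most one for $t\ge t_0$, an absolute constant. Take $T=\max\{t_0,s^2\}$. The process $F(T+V_n-V_i,S(i)-y)$, set to zero after the vehicles have come closer than one unit, is then a supermartingale. It starts at most at $(V_n-V_m)^{-1/16}/4$. On the event in question, it ends at least at $T^{-1/16}/5$.
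\end{proof}

\begin{prop}[Irregularity Is Inherited]\label{prop: irregular}
If $H\to\infty$, then $\theta(A)\to0$, and
\begin{equation}
\lim_{\delta\downarrow0}\ \limsup\ \frac{\P(0<g(n)<\delta H)}{p_n}=0.\label{eq: small}
\end{equation}
\end{prop}

\begin{proof}
Pass to a subsequence along which $V/H^2$ converges. In Case 1 the limit is zero. Then $\lambda H\to1$, and we put $m=0$. In Case 2 the limit is positive, and $m$ is the first index with $V_m\ge V/2$. Constants in this proof may depend on the limit. In both cases $p_m\le Cp_n$ by \eqref{eq: order}.

\emph{Step 1: most surviving gaps stay wide.} Fix $\delta<1/4$. Call $g_k$ wide if $g_k(i)\ge\delta H$ for all $m\le i\le n$. We claim that
\begin{equation}
\limsup\ \P(g(n)>0,\ g_0\text{ is not wide})/p_m\le C\delta^{1/32}.\label{eq: wide}
\end{equation}
By \eqref{eq: total}, we may assume $\sum_{i>m}(r_0(i)+\ell_0(i))\le\sqrt H$, at a cost of $o(p_m)$ in probability.

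In Case 1, Doob's inequality shows that $\max_i|g(i)-g(0)|/H\to0$ in probability. Since $\P(g(0)<2\delta H)\le2\delta\lambda H$, the claim follows.

In Case 2, let $m'$ be the last index with $V_{m'}\le(1-\delta)V$. Condition on $\F_m$ with $g(m)>0$. A surviving gap that is not wide must do one of three things.
\begin{enumerate}
\item It falls below $\delta H$ by index $m'$ and still survives. By \eqref{eq: survive}, applied at the first such index, this has probability at most $C\sqrt\delta+o(1)$.
\item It stays at least $\delta H$ up to $m'$, and $g(m')\le2\delta^{1/4}H$. By Lemma~\ref{lem: anti} with $s=2\delta^{1/4}H+\sqrt H$, this has probability at most $C\delta^{1/32}+o(1)$.
\item It falls from above $2\delta^{1/4}H$ at $m'$ to below $\delta H$ later. Since $V-V_{m'}\le\delta V+1$, Doob's inequality bounds this probability by $C\sqrt\delta+o(1)$.
\end{enumerate}
This proves \eqref{eq: wide}, and \eqref{eq: small} follows.

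\emph{Step 2: few platoons have a partner at a given lag.} Call vehicle $k$ good if
\begin{equation*}
g_k\text{ is wide},\qquad\sum_{i>m}\ell_k(i)\le\sqrt H,\qquad|M_k(n)-M_k(m)|\le\sqrt V/\delta.
\end{equation*}
Fix $\epsilon>0$. By \eqref{eq: wide}, \eqref{eq: total} and Chebyshev's inequality, we can choose $\delta$ so that eventually
\begin{equation}
\P(g(n)>0,\ \text{vehicle $0$ is not good})\le\epsilon p_n.\label{eq: bad}
\end{equation}
We may assume $\delta H>4$. By \eqref{eq: open}, a good vehicle satisfies
\begin{equation}
0\le x_k(n)-x_k(m)-\sum_{i>m}\E f_i(0)-\big(M_k(n)-M_k(m)\big)\le\sqrt H.\label{eq: good}
\end{equation}

Fix $h$. Call $k\neq l$ a partner of $l$ if $g_k(n)>0$, $g_l(n)>0$ and $x_k(n)-x_l(n)\in[h,h+4]$. Then $\theta(A)$ is the supremum over $h$ of $\P(0\text{ has a partner})/p_n$. Good vehicles are more than four units apart, so each vehicle is a partner of at most one good vehicle. By shift invariance and \eqref{eq: bad}, the probability that $0$ is good and has a partner that is not good is at most $\epsilon p_n$.

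Suppose that $0$ and its partner $k$ are both good. By \eqref{eq: good},
\begin{equation*}
g_k(m)\ge\delta H,\qquad|x_k(m)-x_0(m)-h|\le D:=2\sqrt V/\delta+\sqrt H+4.
\end{equation*}
In Case 1, the entry times are Poisson, so the expected number of such $k\neq0$ is at most $2\lambda D=o(1)=o(p_n)$.

In Case 2, there are at most $2D/(\delta H)+1=O(\delta^{-2})$ such indices, and they are determined by $\F_m$. For each of them, vehicles $0$ and $k$ must stay at least one unit apart. By \eqref{eq: good}, $M_k(n)-M_0(n)$ must also lie within $\sqrt H+4$ of an $\F_m$-measurable value. By Lemma~\ref{lem: anti}, the total probability is $O(p_m\delta^{-2}H^{-1/16})=o(p_n)$.

All these bounds are uniform in $h$. Hence $\limsup\theta(A)\le2\epsilon$.
\end{proof}

\subsection{Platoon Rate and Average Delay}

Define
\begin{equation}
R(\lambda,V)=\frac2\pi\int_0^\infty\frac{e^{-u^2V/3}}{1+u^2/\lambda^2}\,du=\lambda e^{\lambda^2V/3}\operatorname{erfc}\big(\lambda\sqrt{V/3}\big).\label{eq: R}
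\end{equation}
This is the classical density of coalescing Brownian motions with variance $V/3$ started from a Poisson process \cite{dba}. It decreases in $V$. The substitution $s=u\sqrt V$ shows that $\sqrt VR$ increases in $V$, and tends to $\sqrt{3/\pi}$ as $\lambda^2V\to\infty$. In particular,
\begin{equation}
\Big|\log\frac{R(\lambda,V)}{R(\lambda,V')}\Big|\le\frac12\Big|\log\frac V{V'}\Big|.\label{eq: contract}
\end{equation}

\begin{prop}[Steady State Platoon Rate]\label{prop: rate}
If $H\to\infty$ and $\bar\theta\to0$, then $\rho/R(\lambda,V)\to1$.
\end{prop}

\begin{proof}
Fix $K$. For $0<u\le K/H$, let $\psi(g)=\sin(ug)/u$ and $y_i(u)=\lambda\E\psi(g(i))$. We have $|\psi(g)|\le g$, $|\psi'|\le1$, $\psi''=-u^2\psi$ and $|\psi'''|\le u^2$. Taylor's formula gives, with $g=g(i-1)$,
\begin{equation*}
\E[\psi(g+\xi)\mid\F_{i-1}]=\big(1-u^2\gamma_i(g)/2\big)\psi(g)+O(u^2\nu_i\ind\{g>0\}).
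\end{equation*}
Apply Lemma~\ref{lem: moments} when $g\ge1$, and use $|\psi|\le1$ when $g<1$. Since $\lambda\E g=1$, \eqref{eq: gap} yields
\begin{equation}
\big|y_i-(1-u^2\nu_i/3)y_{i-1}\big|\le\lambda\E\big(r_0(i)+\ell_0(i)\big)+Cu^2\nu_i(\lambda p_{i-1}+\theta_i).\label{eq: fourier}
\end{equation}

Let $m$ be the first index with $H_m\ge\sqrt H$. By \eqref{eq: total} and \eqref{eq: order}, the right sides of \eqref{eq: fourier} for $i>m$ sum to at most
\begin{equation*}
C/H_m+Cu^2(\sqrt V+\bar\theta V)=o(1).
\end{equation*}
If $m=0$, then $y_m=(1+u^2/\lambda^2)^{-1}$ exactly. If $m>0$, then $H_m\le\sqrt H+1$. In that case $u/\lambda\to0$, $u^2V_m\to0$, and $|y_m-1|\le\lambda u\E g(m)^2\le CuH_m\to0$. Iterating \eqref{eq: fourier} gives, in both cases,
\begin{equation}
y_n(u)=\frac{e^{-u^2V/3}}{1+u^2/\lambda^2}+o(1),\qquad\text{uniformly for }0<u\le K/H.\label{eq: transform}
\end{equation}

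For $g>0$, the Dirichlet integral satisfies $\frac2\pi\int_0^{K/H}u^{-1}\sin(ug)\,du=1+O(\min\{1,H/(Kg)\})$. Hence
\begin{equation*}
\Big|\rho-\frac2\pi\int_0^{K/H}y_n(u)\,du\Big|\le C\lambda\,\P\big(0<g(n)<H/\sqrt K\big)+C\rho/\sqrt K.
\end{equation*}
The integrand in \eqref{eq: R} is at most $6/(uH)^2$, so its integral over $u>K/H$ is at most $6/(KH)$. Combine these bounds with \eqref{eq: transform}, and divide by $\rho\asymp1/H$. Let $H\to\infty$ and then $K\to\infty$. By \eqref{eq: small}, all errors vanish.
\end{proof}

\begin{prop}[Steady State Vehicle Delay]\label{prop: delay}
For $n\ge1$ we have $\bar d\asymp V$. If $H\to\infty$ and $\bar\theta\to0$, then $\bar d/V\to1/2$.
\end{prop}

\begin{proof}
Let $X=\sum_i\eta_0(i)$. Then $\bar d=\E x_0(n)=\sum_i\E f_i(0)+\E X$. By Lemma~\ref{lem: moments}, the sum lies between $(1-\bar\theta)V/2$ and $V/2$. It remains to show that $\E X\le CV$, and that $\E X=o(V)$ when $H\to\infty$.

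\emph{Step 1: an exponential bound.} Suppose $\eta_k>0$ at intersection $i$. Let $l<k$ be the largest index with $\eta_l=0$. It exists because a maximizer in \eqref{eq: lane} has zero excess. Then $x_k'\le x_l+1+2(k-l)$ by \eqref{eq: lane}, and $r_l>0$ by \eqref{eq: gap}. So \eqref{eq: push} gives
\begin{equation}
\E\big[e^{x_k'-3k}\ind\{\eta_k>0\}\mid\F_{i-1}\big]\le3\nu_i\sum_{l<k}e^{x_l-3l}\,e^{1-(k-l)}.\label{eq: chain}
\end{equation}
We also have $\E e^{f_i(0)}\le1+\nu_i$. For $j\in\{-1,0\}$, it follows that
\begin{equation*}
Z_j(i):=\sum_{k\le j}\E e^{x_k(i)-3k}\le(1+C\nu_i)Z_j(i-1).
\end{equation*}
Since $\lambda\le1/40$, we have $Z_{-1}(0)=\sum_{k\ge1}(e^3\lambda/(1+\lambda))^k\le C\lambda$, and $Z_0(0)\le C$. Because $\eta_0(i)\le e^{x_0(i)}$, \eqref{eq: chain} gives $\E\eta_0(i)\le3\nu_iZ_{-1}(i-1)$. Together with $X\le x_0(n)$, this yields
\begin{equation}
\E X\le C\lambda Ve^{CV},\qquad\E e^X\le Ce^{CV}.\label{eq: exp}
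\end{equation}
The first bound gives $\E X\le CV$ for $V\le1$. The second gives it for $V\ge1$, by Jensen's inequality.

\emph{Step 2: the excess is negligible.} Let $H\to\infty$. If $V$ stays bounded, then $\lambda\to0$, and the first bound in \eqref{eq: exp} suffices. So assume $V\to\infty$. By the second bound, $X/V$ is uniformly integrable. It is enough to show that $X/V\to0$ in probability.

Let $m$ be the first index with $V_m\ge\sqrt V$, and put
\begin{equation*}
k=\lceil V^{3/4}\rceil,\qquad\Lambda=\sum_{l=0}^{k-1}\sum_{i>m}\ell_l(i),\qquad S=M_k-M_0.
\end{equation*}
Step 1 gives $\E x_0(m)\le C\sqrt V$. By \eqref{eq: total} and \eqref{eq: order}, $\E\Lambda\le Ckp_m$, which is both $O(k)$ and $o(k/\lambda)$. For every $i\ge m$, \eqref{eq: gap} gives
\begin{equation*}
x_k(i)-x_0(i)\ge x_k(0)-x_0(m)-\max_{j\ge m}|S(j)-S(m)|-\Lambda.
\end{equation*}
The maximum has mean $O(\sqrt V)$ by Doob's inequality. The right side divided by $k/\lambda$ therefore tends to one in probability. With probability tending to one, it exceeds $2k$.

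On that event, at each intersection $i>m$ there is a $j\in\{0,\dots,k-1\}$ with $g_j(i)>2$. Then $\eta_{j+1}(i)=0$ by \eqref{eq: open}, and \eqref{eq: gap} gives $\eta_0(i)\le\sum_{l=0}^{k-1}\ell_l(i)$. Thus $X\le x_0(m)+\Lambda$, and this bound has mean $O(V^{3/4})$.
\end{proof}

\section{Analysis\label{sec: analysis}}

This section shows how the delay in a network depends on the traffic density, the road topology, the network size and the same-lane gap. The first task is to remove assumption \eqref{eq: assume}.

\begin{cor}[Light Traffic Stays Irregular]\label{cor: close}
There are an absolute constant $\lambda_0>0$ and a nonincreasing function $\omega$ tending to zero at infinity with the following property. In every decoupled network with demands at most $\lambda_0$, every initial segment of every street satisfies \eqref{eq: assume}, and its outgoing flow has $\theta\le\omega(H)$.
\end{cor}

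\begin{proof}
Let $\omega(h)$ be the supremum of $\theta(A)$ over all streets with $n\ge0$ intersections that satisfy \eqref{eq: assume} and $H\ge h$. By Proposition~\ref{prop: irregular}, $\omega(h)\to0$. Choose $\lambda_0\le1/40$ with $\omega(1/\lambda_0)\le1/10$. Every segment has $H\ge1/\lambda_0$, and every platoon rate is at most $\lambda_0$. Hence, if a segment satisfies \eqref{eq: assume}, its outgoing flow meets the conditions that \eqref{eq: assume} places on a cross flow. The claim follows by induction along the acyclic network.
\end{proof}

\subsection{Delay and Traffic Density}

Give each street $\alpha$, with demand $\lambda_\alpha$, a counter $\widehat V_\alpha$ that starts at zero. Visit the intersections in an order consistent with the direction of travel. Where streets $\alpha$ and $\beta$ cross, make the simultaneous update
\begin{equation}
\widehat V_\alpha\leftarrow\widehat V_\alpha+R(\lambda_\beta,\widehat V_\beta),\qquad
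\widehat V_\beta\leftarrow\widehat V_\beta+R(\lambda_\alpha,\widehat V_\alpha).\label{eq: recursion}
\end{equation}

\begin{thm}[Network Delay in Light Traffic]\label{thm: formula}
For every $\epsilon>0$ there is a $\lambda_\epsilon>0$ with the following property. In every decoupled acyclic FIFO network with $\Delta_s=0$ and demands at most $\lambda_\epsilon$, the final counters satisfy
\begin{equation*}
e^{-\epsilon}\,\widehat V_\alpha/2\le\bar d_\alpha\le e^{\epsilon}\,\widehat V_\alpha/2\qquad\text{for every street }\alpha.
\end{equation*}
The threshold $\lambda_\epsilon$ does not depend on the network.
\end{thm}

\begin{proof}
Take $\lambda_\epsilon\le\lambda_0$. Every initial segment has $H\ge1/\lambda_\epsilon$ and $\bar\theta\le\omega(1/\lambda_\epsilon)$. For small $\lambda_\epsilon$, Propositions~\ref{prop: rate} and~\ref{prop: delay} therefore give
\begin{equation*}
|\log(\rho/R(\lambda,V))|\le\epsilon/3,\qquad|\log(2\bar d/V)|\le\epsilon/3
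\end{equation*}
on all segments with at least one intersection. At an entrance, $V=\widehat V=0$ and $\rho=\lambda=R(\lambda,0)$.

We show by induction that $V$ and $\widehat V$ differ by a factor of at most $e^{2\epsilon/3}$. Suppose this holds for the cross flows that a segment has met. By \eqref{eq: contract}, each term $\nu_i$ of its exposure differs from the matching term of its counter by a factor of at most $e^{\epsilon/3}e^{\epsilon/3}$. The same then holds for the two sums. The bound on $2\bar d/V$ finishes the proof.
\end{proof}

At a single intersection with total demand $\lambda$ split equally, the formula gives $\lambda\Delta_d^2/4$ in the original units. This agrees with the light traffic limit in \cite{model}. Adding up isolated intersections amounts to replacing $R(\lambda,V)$ by $\lambda$ in \eqref{eq: recursion}. By \eqref{eq: R}, that replacement is accurate only while $\lambda^2V$ is small.

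\subsection{Delay and Road Topology}

A single street can have delay proportional to its length, for example when it crosses only fresh Poisson traffic. The average over all streets is always sublinear.

\begin{thm}[Delay Bound for Every Topology]\label{thm: bound}
Consider a decoupled acyclic FIFO network with $\Delta_s=0$. Suppose that its $N$ streets have the same demand $\lambda\le\lambda_0$ and at most $n$ intersections each. Then
\begin{equation*}
\frac1N\sum_\alpha\bar d_\alpha\le Cn^{2/3},
\end{equation*}
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Let $V_\alpha$ be the final exposure of street $\alpha$. By Proposition~\ref{prop: delay}, it suffices to bound $\sum_\alpha V_\alpha$. At each intersection, write the two incoming platoon rates as $\rho\ge\rho'$. Then $\sum_\alpha V_\alpha\le2\sum\rho$, where the last sum runs over intersections.

Put $t=n^{-1/3}$, so that $nt=t^{-2}$. If $\lambda\le t$, then $V_\alpha\le nt$ and we are done. Otherwise, divide the intersections into three classes.

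\emph{Class 1: $\rho\le t$.} These contribute at most $Nnt=Nt^{-2}$ to $\sum\rho$.

\emph{Class 2: $t<\rho\le\rho'(\rho/t)^{5/3}$.} Charge the intersection to the street with rate $\rho$. Its current exposure $v$ satisfies $t<\rho\le C(1+v)^{-1/2}$ by \eqref{eq: order}, and grows by $\rho'\le1$ at this intersection. The total charge to one street is therefore at most
\begin{equation*}
Ct^{-5/3}\int_0^{Ct^{-2}}v^{-5/6}\,dv\le Ct^{-2}.
\end{equation*}

\emph{Class 3: all others.} Here $\rho<t(t/\rho')^{3/2}$. Charge the intersection to the street $\beta$ with rate $\rho'$. By \eqref{eq: order} and $\lambda>t$, we have $t/\rho'\le C(1+t^2V_\beta)^{1/2}$. The total charge to $\beta$ is at most $Cnt(1+t^2V_\beta)^{3/4}$.

Let $y=t^2\sum_\alpha V_\alpha/N$. Adding the three classes and using Jensen's inequality gives $y\le C(1+y)^{3/4}$. Hence $y\le C$.
\end{proof}

\subsection{Delay and Network Size}

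The $n\times n$ grid has $n$ eastbound and $n$ northbound streets. Each family is numbered from the southwest corner. Thus the $k$th intersection of street $j$ is the $j$th intersection of street $k$ of the other family.

\begin{thm}[Delay on the Grid]\label{thm: grid}
Fix $\lambda_*\in(0,\lambda_0]$. Consider the decoupled $n\times n$ FIFO grid with $\Delta_s=0$ and arbitrary demands in $[\lambda_*,\lambda_0]$. If $n\to\infty$ and $j/\sqrt n\to\infty$, then street $j$ of either family has average delay
\begin{equation}
\bar d_j\sim\frac{3}{4(2\pi)^{1/3}}\,\frac{n^{4/3}}{j^{2/3}}.\label{eq: profile}
\end{equation}
The mean of the average delays of all $2n$ streets is asymptotic to
\begin{equation}
\frac9{4(2\pi)^{1/3}}\,n^{2/3}\approx1.219\,n^{2/3}.\label{eq: law}
\end{equation}
\end{thm}

\begin{proof}
Constants in this proof may depend on $\lambda_*$. Let $V(i,j)$ and $\rho(i,j)$ be the exposure and platoon rate of street $j$ after $i-1$ intersections, for $1\le i\le n+1$. A star marks the other family. By definition and \eqref{eq: order},
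\begin{equation}
V(i,j)=\sum_{k<i}\rho^*(j,k),\qquad\rho(i,j)\asymp(1+V(i,j))^{-1/2}.\label{eq: grid}
\end{equation}

\emph{Step 1: the order of magnitude.} Let $U(i,j)=\max\{1,\min\{i,i^{4/3}j^{-2/3}\}\}$. Then
\begin{equation*}
U(j,k)^{-1/2}=\min\{1,\max\{j^{-1/2},k^{1/3}j^{-2/3}\}\}.
\end{equation*}
This is nondecreasing in $k$ and grows by a bounded factor when $k$ doubles. With $z=i/\sqrt j$, we obtain
\begin{equation*}
1+\sum_{k<i}U(j,k)^{-1/2}\asymp1+iU(j,i)^{-1/2}=1+\min\{i,\max\{z,z^{4/3}\}\}\asymp U(i,j).
\end{equation*}
Suppose that $1+V$ is within a factor $K\ge1$ of $U$ at all pairs with smaller index sum, in both families. By \eqref{eq: grid}, it is within a factor $C_1\sqrt K$ of $U$ at $(i,j)$, for a constant $C_1\ge1$. Induction with $K=C_1^2$ gives
\begin{equation}
1+V(i,j)\asymp U(i,j).\label{eq: U}
\end{equation}

\emph{Step 2: the platoon rate away from the edges.} Put $\mu(i,j)=\min\{i^2/j,j^2/i\}$. If $\mu(i,j)\ge1$, then $i\ge\mu(i,j)$ and $U(i,j)=i^{4/3}j^{-2/3}\ge\mu(i,j)^{2/3}$.

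Let $\mu(i,j)\to\infty$ and fix $\epsilon\in(0,1)$. By \eqref{eq: U}, the terms with $k<\epsilon i$ in \eqref{eq: grid} sum to at most $C\epsilon U(i,j)$. The other terms have $\mu(j,k)\ge\epsilon^2\mu(i,j)$. The exposures of these cross flows tend to infinity uniformly, so their values of $\theta$ tend to zero by Corollary~\ref{cor: close}. Since $\epsilon$ is arbitrary, $\bar\theta\to0$. Proposition~\ref{prop: rate} now gives
\begin{equation}
\rho(i,j)\sim\sqrt{3/(\pi V(i,j))}\qquad\text{as }\mu(i,j)\to\infty.\label{eq: bulk}
\end{equation}

\emph{Step 3: the constant.} Let $\kappa=3/(16\pi)^{1/3}$, so that $\frac34\sqrt{3/(\pi\kappa)}=\kappa$. Define
\begin{equation*}
\Gamma=\lim_{s\to\infty}\ \sup_{\mu(i,j)\ge s}\Big|\log\frac{V(i,j)}{\kappa U(i,j)}\Big|.
\end{equation*}
The supremum also runs over both families, all grid sizes and all admissible demands. By \eqref{eq: U}, $\Gamma$ is finite. By \eqref{eq: bulk}, the terms with $k\ge\epsilon i$ in \eqref{eq: grid} have a sum that is within a factor $e^{\Gamma/2+o(1)}$ of
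\begin{equation*}
\sqrt{\frac3{\pi\kappa}}\sum_{\epsilon i\le k<i}k^{1/3}j^{-2/3}\sim(1-\epsilon^{4/3})\,\kappa U(i,j).
\end{equation*}
The remaining terms contribute at most $C\epsilon U(i,j)$. Letting $\epsilon\to0$ gives $\Gamma\le\Gamma/2$. Hence $\Gamma=0$.

Finally, $\mu(n+1,j)\to\infty$ when $j/\sqrt n\to\infty$. Proposition~\ref{prop: delay} then gives $\bar d_j\sim\kappa U(n+1,j)/2$, which is \eqref{eq: profile}. By \eqref{eq: U} and $\bar d\asymp V$, the streets with $j\le\epsilon n$ contribute at most $C\epsilon^{1/3}n^{2/3}$ to the mean. Summing \eqref{eq: profile} over the other streets and letting $\epsilon\to0$ gives \eqref{eq: law}.
\end{proof}

With equal demands, \eqref{eq: law} is the delay of a typical vehicle. It shows that the exponent in Theorem~\ref{thm: bound} cannot be lowered. Adding up isolated intersections predicts a delay of order $\lambda n$, which is too large by a factor of order $\lambda n^{1/3}$. Within the range of the theorem, extra demand makes the platoons larger and leaves the leading term of the delay unchanged.

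\subsection{Delay and Temporal Gap}

In the original units, \eqref{eq: law} reads $1.219\,\Delta_dn^{2/3}$. The delay on a large grid is thus linear in the gap $\Delta_d$, whereas the light traffic delay at one intersection is quadratic in it.

Sublinear growth for all $n$ requires $\Delta_s=0$. If $0<\Delta_s\le1$, FIFO still delays each vehicle by at least $f$, and a flow that has passed an intersection has headways of at least $\Delta_s$. An independent cross flow of this kind with demand $\lambda$ gives
\begin{equation*}
\E f(0)\ge\lambda\int_0^{\Delta_s}(1-u)\,du\ge\lambda\Delta_s/2.
\end{equation*}
The delay on the decoupled grid is then at least linear in $n$. So the approximation $\Delta_s=0$, which \cite{source} uses at low density, is not uniform in the size of the network.

\section{Conclusion\label{sec: conclusion}}

This paper derived the average delay in acyclic networks of widely spaced FIFO intersections, in light traffic with zero same-lane gap and no turns. One number per flow, its exposure, determines both the delay that the flow has suffered and the delay that it causes. This relation gives a formula that is uniform over networks, an $n^{2/3}$ bound for every topology at equal demands, and the exact asymptotic delay on the grid.

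Several cases are not covered. The threshold $\lambda_0$ from the proof is very small and has not been computed. The spacing tends to infinity before the network grows, so the results say nothing about a grid with equal blocks, where crossing flows remain correlated. Higher demands, turns, cycles, the flexible order policy, and the exact delay for $\Delta_s>0$ also remain open.

\end{document}
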